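# A Short Convergence Proof for Policy Gradient in Robust Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Markov decision processes (MDPs) seek policies that perform well under every transition kernel in an ambiguity set. For the average-reward criterion, the main theorem of Wang, Zha, Ho and Petrik (2025) states that Robust Projected Policy Gradient (RP2G) finds an $\epsilon$-optimal policy in $\mathcal O(\epsilon^{-4})$ iterations for every compact convex ambiguity set. This statement cannot be proved at full strength, because it is false: we refute it in two independent ways, each with two states. We give a short, elementary proof of a corrected theorem with a smaller iteration bound. It applies to every compact ambiguity set, up to an additive term that measures disagreement among worst-case kernels. The term vanishes when worst-case kernels are unique, which is the case the original proof treats, and for all $s$-rectangular sets. The proof minimizes one auxiliary function and compares its minimizer with three competitors. It uses no subdifferential calculus and no theory of the Moreau envelope.

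## 1. Introduction

Robust MDPs (Iyengar, 2005; Nilim & El Ghaoui, 2005) guard against model error by charging each policy its worst-case cost over an *ambiguity set* of transition kernels. A natural algorithm alternates between finding a nearly worst kernel and taking a projected gradient step against it. Wang et al. (2025) study this algorithm, called RP2G, for robust average-reward MDPs (RAMDPs). Their Theorem 3.5 asserts global convergence without any rectangularity assumption.

Their argument passes through four sensitivity bounds, smoothness, weak convexity, Danskin's theorem, and the gradient and normal-cone calculus of the Moreau envelope. Its gradient dominance step is written only for a unique worst-case kernel. This restriction matters: Kitamura et al. (2026) showed that the analogous discounted statement fails for a set of two kernels. We therefore have to correct the theorem as well as simplify its proof.

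Our first contribution is a short proof of the corrected theorem (Theorem 3.4). Applying the performance difference identity twice gives the only regularity estimate we need. Switching to an optimal policy in selected states gives one descent direction for all worst-case kernels. An extremal argument then finishes the proof. The complete proof is in Appendices B and C and assumes only textbook facts about finite Markov chains.

Our second contribution is to show that the additive term in the theorem vanishes under the standard rectangularity assumptions (Proposition 4.1). As a by-product, we obtain subgradient dominance for discounted $s$-rectangular robust MDPs, which Kitamura et al. (2026, Table 1) list as open.

Our third contribution is to show that neither of our two corrections can simply be dropped. Without the additive term, the theorem fails even when the ambiguity set is a line segment (Proposition 4.3). With the original output rule, it fails even for $(s,a)$-rectangular sets (Proposition 4.4).

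**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Delta^n$ for the probability simplex in $\mathbb R^n$, and $e$ for the all-ones vector. The span $\operatorname{sp}(x)$ of an array is its largest entry minus its smallest.

### 1.1. Related Work

**Average-reward MDPs.** Performance difference identities and conservative policy updates are standard (Kakade & Langford, 2002), as is their use for gradient dominance (Agarwal et al., 2021; Kumar et al., 2025). Zhang & Ross (2021) and Brukhim et al. (2022) use such an identity to express the linearization error through a change of state distribution. We combine this with the observation, used by Wang et al. (2025), that a stationary expectation is itself an average cost.

**Robust policy gradient.** Earlier analyses combine gradient dominance with the Moreau envelope (Daskalakis et al., 2020; Wang et al., 2023; 2025). The closest work is Kitamura et al. (2026). Besides their counterexample, they prove discounted convergence when the worst-case kernel is unique or one worst-case action-value function dominates the others. Their proof uses Danskin's and Carathéodory's theorems and the Moreau envelope. They explain both conditions as agreement among worst-case models on an improving direction, and our Definition 3.2 quantifies such agreement. Their counterexample is discounted and its ambiguity set is not convex. Ours meets the hypotheses of Wang et al. (2025) directly.

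**Weakly convex optimization.** The first two comparisons in our main proof are a one-step form of the descent argument of Davis & Drusvyatskiy (2019), which Jin et al. (2020) applied to inexact max-oracles. We keep their quadratic penalty but never differentiate the envelope it defines. Minimizing jointly over time and a second point resembles the doubling of variables for viscosity solutions (Crandall et al., 1992).

## 2. Preliminaries

### 2.1. Average-Reward Markov Decision Processes

There are $S$ states, $A$ actions, and costs $c_{sas'}\in[0,1]$. Policies range over $\Pi=(\Delta^A)^S$, whose diameter is at most $\sqrt{2S}$. Kernels range over a nonempty compact set $\mathcal P\subseteq(\Delta^S)^{S\times A}$, which need not be convex. A pair $(\pi,p)$ induces the transition matrix $P_{ss'}=\sum_a\pi_{sa}p_{sas'}$ and the state costs $c^{\pi,p}_s=\sum_{a,s'}\pi_{sa}p_{sas'}c_{sas'}$. The following assumption holds throughout.

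**Assumption 2.1.** For every $(\pi,p)\in\Pi\times\mathcal P$, the matrix $P$ is irreducible and aperiodic.

Let $d^{\pi,p}>0$ be the stationary distribution and $J(\pi,p)=\langle d^{\pi,p},c^{\pi,p}\rangle\in[0,1]$ the average cost. Let $t_{\rm mix}$ be the least $m\ge1$ such that, for all $(\pi,p)$, every row of $P^m$ is within $\ell_1$-distance $1/4$ of $d^{\pi,p}$. It is finite because the sets of pairs for which this holds strictly are open, increase with $m$, and cover the compact set $\Pi\times\mathcal P$.

### 2.2. Differential Value Functions

Define
$$v^{\pi,p}=\sum_{k\ge0}\big(P^kc^{\pi,p}-J(\pi,p)e\big),\qquad q^{\pi,p}_{sa}=\sum_{s'}p_{sas'}\big(c_{sas'}-J(\pi,p)+v^{\pi,p}_{s'}\big).\tag{1}$$
We use the following standard facts (Puterman, 2014). The vector $v^{\pi,p}$ solves the Poisson equation $v+J(\pi,p)e=c^{\pi,p}+Pv$, whose solutions differ by constants. It satisfies $v^{\pi,p}_s=\langle\pi_s,q^{\pi,p}_s\rangle$ and $\langle d^{\pi,p},v^{\pi,p}\rangle=0$. Since $d$ and $v$ uniquely solve linear systems with continuous coefficients, $d,J,v,q$ are continuous in $(\pi,p)$.

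The policy gradient is $g^{\pi,p}_{sa}=d^{\pi,p}_sq^{\pi,p}_{sa}$. Our bounds involve two constants:
$$G=3t_{\rm mix}\sqrt A,\qquad M=\max_{\pi,\pi',p,p',s}\frac{d^{\pi,p}_s}{d^{\pi',p'}_s}.$$

### 2.3. Robust Average-Reward Markov Decision Processes

The robust cost of $\pi$ and its compact set of worst-case kernels are
$$\Psi(\pi)=\max_{p\in\mathcal P}J(\pi,p),\qquad \mathcal W(\pi)=\operatorname*{arg\,max}_{p\in\mathcal P}J(\pi,p).$$
The function $\Psi$ is continuous. Fix a minimizer $\pi^\star$ and write $\Psi^\star=\Psi(\pi^\star)$.

**Definition 2.2** (Rectangular Ambiguity Sets)**.** The set $\mathcal P$ is

1. *$(s,a)$-rectangular* if $\mathcal P=\prod_{s,a}\mathcal P_{sa}$;
2. *$s$-rectangular* (Wiesemann et al., 2013) if $\mathcal P=\prod_s\mathcal P_s$;
3. *$r$-rectangular* (Goyal & Grand-Clément, 2023) if it consists of the kernels $p_{sa}=\sum_i\phi_{sai}w_i$, where the probability vectors $\phi_{sa}$ are fixed and the $w_i$ range independently over compact subsets of $\Delta^S$.

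## 3. Robust Policy Gradient for RAMDPs

Section 3.1 recalls the algorithm and the published claim. Section 3.2 presents the corrected theorem and the two lemmas behind it.

### 3.1. Robust Projected Policy Gradient (RP2G)

**Algorithm 1** (RP2G of Wang et al. (2025), with a corrected output rule)

> **Input:** policy $\pi_0$, horizon $T$, step size $\alpha>0$, tolerances $\delta_t\ge0$.
>
> **For** $t=0,\dots,T-1$:
> 1. Find $p_t\in\mathcal P$ with $J_t:=J(\pi_t,p_t)\ge\Psi(\pi_t)-\delta_t$.
> 2. Set $\pi_{t+1}=\operatorname{Proj}_\Pi(\pi_t-\alpha g^{\pi_t,p_t})$.
>
> **Output:** $\pi_{\hat t}$, where $\hat t<T$ minimizes $U_t:=J_t+\delta_t$.

The original algorithm has the same iterates but outputs $\pi_{t^\star}$, where $t^\star$ minimizes $J_t$. Since $J_t\le\Psi(\pi_t)\le U_t$, it ranks policies by a lower bound on their robust cost. We rank them by an upper bound.

Theorem 3.5 of Wang et al. (2025) uses the parameters
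$$\alpha=1/\sqrt T,\qquad\delta_0\le\sqrt T,\qquad\delta_{t+1}\le\tau\delta_t,\qquad\tau\in(0,1).\tag{2}$$
For compact convex $\mathcal P$, it claims that $\Psi(\pi_{t^\star})-\Psi^\star\le\epsilon$ whenever
$$T\ge\epsilon^{-4}\Big(M\sqrt{SA}+\frac{L_\pi}{2\ell_\pi}\Big)^4\Big(4\ell_\pi S+2\ell_\pi L_\pi^2+\frac{4\ell_\pi}{1-\tau}\Big)^2.\tag{3}$$
By their Table 2, $L_\pi=7t_{\rm mix}\sqrt A$ and $\ell_\pi\ge196\,t_{\rm mix}^2S$.

### 3.2. Global Convergence Analysis

The first lemma replaces the sensitivity bounds, smoothness and weak convexity.

**Lemma 3.1** (Linearization)**.** *For all $\pi,z\in\Pi$ and $p\in\mathcal P$, we have $\|g^{\pi,p}\|\le G$ and*
$$\big|J(z,p)-J(\pi,p)-\langle g^{\pi,p},z-\pi\rangle\big|\le\tfrac12G^2\|z-\pi\|^2.$$

When several kernels tie for the worst case, they may assess a change of policy differently. The next quantity measures how nearly one of them is the most pessimistic in every state at once.

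**Definition 3.2.** The *tie gap* of the RAMDP is
$$\omega=\sup_{\pi,\pi'\in\Pi}\ \min_{\bar p\in\mathcal W(\pi)}\ \max_{p\in\mathcal W(\pi),\,s}\ \big\langle\pi'_s-\pi_s,\;q^{\pi,p}_s-q^{\pi,\bar p}_s\big\rangle\ \ge0.$$

Clearly $\omega=0$ if every policy has a unique worst-case kernel, whether or not $\mathcal P$ is rectangular.

**Lemma 3.3** (Gradient Dominance in a Common Direction)**.** *For every $\pi\in\Pi$ there is $\pi^+\in\Pi$ such that*
$$\Psi(\pi)-\Psi^\star\le\omega+M\langle g^{\pi,p},\pi-\pi^+\rangle\qquad\text{for all }p\in\mathcal W(\pi).$$

Because one direction serves all worst-case kernels, we never need to describe the subdifferential of $\Psi$. We can now state the main result.

**Theorem 3.4.** *For every compact $\mathcal P$ satisfying Assumption 2.1 and all inputs, Algorithm 1 satisfies*
$$\Psi(\pi_{\hat t})-\Psi^\star\le\omega+4MG\sqrt{SE},\qquad E:=\alpha G^2+\frac1{\alpha G^2T}+\frac2T\sum_{k<T}\delta_k.\tag{4}$$
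*In particular, under (2), we have $\Psi(\pi_{\hat t})-\Psi^\star\le\omega+\epsilon$ whenever*
$$T\ge\epsilon^{-4}\Big(32M^2SG^2\Big(G^2+\frac1{1-\tau}\Big)\Big)^2.\tag{5}$$
*Both conclusions hold for the original output $\pi_{t^\star}$ with $\delta_{t^\star}$ added to the error.*

The proof chooses a time $t$ and a policy $z$ that jointly minimize $\Psi(z)+G^2\|z-\pi_t\|^2$ plus a charge for elapsed time. Comparing with $(t+1,z)$ and with $(t,\pi_t)$ shows that $\pi_t$ is close to $z$ in both distance and cost. Moving $z$ toward $z^+$ shows that $z$ is nearly optimal, up to $\omega$.

*Remark* 3.5. The threshold in (3) is at least $S^2$ times the threshold in (5), because $L_\pi\ge G$ and $2A\ell_\pi\ge392\,t_{\rm mix}^2AS\ge32G^2S$. Hence, whenever $\omega=0$, the policy $\pi_{\hat t}$ meets the published guarantee with the published step size, tolerances and iteration count.

## 4. Ties Among Worst-Case Transitions

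We now identify further cases in which $\omega=0$, and then show how the published claim fails.

### 4.1. Rectangular Ambiguity Sets

Ties are common even for $(s,a)$-rectangular sets, since the transitions of an unplayed action do not affect $J$. The next result shows that rectangularity makes them harmless.

**Proposition 4.1.** *We have $\omega=0$ in each of the following cases.*

1. *For every $\pi$, some $\bar p\in\mathcal W(\pi)$ maximizes all the advantages $q^{\pi,p}_{sa}-v^{\pi,p}_s$ over $p\in\mathcal W(\pi)$.*
2. *$\mathcal P$ is $s$-rectangular, which includes the $(s,a)$-rectangular case.*
3. *$\mathcal P$ is $r$-rectangular and $c_{sas'}$ does not depend on $s'$.*

For fixed costs, case 1 is the average-reward counterpart of the two conditions of Kitamura et al. (2026). Cases 2 and 3 use one kernel that solves the maximization problems of all states simultaneously, a property studied by Grand-Clément et al. (2024).

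*Remark* 4.2 (Discounted problems). Consider fixed costs $c_{sa}$, a discount factor $\gamma<1$, an initial distribution $\mu>0$, and a compact $s$-rectangular set. Replace each $p_{sa}$ by $\gamma p_{sa}+(1-\gamma)\mu$. The new set is $s$-rectangular and satisfies Assumption 2.1. Its stationary distributions are the normalized discounted occupancy measures. Thus $J$ is $1-\gamma$ times the discounted cost, and $M\le D:=((1-\gamma)\min_s\mu_s)^{-1}$.

The inequality of Lemma 3.3 is preserved by convex combinations of gradients. The robust discounted cost $\Psi_\gamma$ therefore satisfies
$$\Psi_\gamma(\pi)-\min_\Pi\Psi_\gamma\le D\,\min_g\max_{\pi'\in\Pi}\langle g,\pi-\pi'\rangle,$$
where $g$ ranges over the convex hull of the worst-case discounted gradients. This is subgradient dominance in the sense of Kitamura et al. (2026, Lemma 2.1 and Definition 3.1).

### 4.2. General Ambiguity Sets

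Convexity of $\mathcal P$ does not remove the additive term.

**Proposition 4.3.** *There is an RAMDP with two states, two actions, all transition probabilities at least $1/8$, and a line segment as its ambiguity set, with the following property. There are $\pi^\circ\in\Pi$ and $R>0$ such that, if $\|\pi_0-\pi^\circ\|\le R$, $\alpha\le R^2$, and every $p_t$ is an exact worst-case kernel, then*
$$\Psi(\pi_t)-\Psi^\star\ge\tfrac1{32}\qquad\text{for all }t.$$

Exact kernels are admissible for any tolerances. Taking $\alpha=1/\sqrt T$ thus refutes the published claim for every $\epsilon<1/32$ and all large $T$, whichever iterate is returned.

### 4.3. The Output Rule

The second failure is unrelated to the tie gap.

**Proposition 4.4.** *There is an RAMDP satisfying Assumption 2.1, with a compact convex $(s,a)$-rectangular ambiguity set, such that for every $T$ some run obeying (2) has $\Psi(\pi_{t^\star})-\Psi^\star=1/3$.*

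## 5. Conclusion

The convergence analysis of RP2G reduces to one identity, one descent direction and three comparisons. With a corrected output rule, the published guarantee holds whenever the tie gap is zero, which covers unique worst-case kernels and all $s$-rectangular sets. For general compact sets it holds up to the tie gap, and an additive term is unavoidable even under convexity. We have not determined the smallest possible such term.

## A. Table of Constants

| Symbol | Defined in | Role |
|---|---|---|
| $t_{\rm mix}$ | Section 2.1 | Uniform mixing time |
| $G$ | Section 2.2 | Controls the gradient and the linearization error |
| $M$ | Section 2.2 | Distribution mismatch coefficient |
| $\omega$ | Definition 3.2 | Disagreement among worst-case kernels |

## B. Auxiliary Lemma

The following facts are standard. We prove them for arbitrary real costs because we will apply them to two different cost functions.

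**Lemma B.1** (Performance Difference)**.** *For any real costs $c$, policies $\pi,z\in\Pi$ and kernel $p\in\mathcal P$,*
$$J(z,p)-J(\pi,p)=\sum_sd^{z,p}_s\langle z_s-\pi_s,q^{\pi,p}_s\rangle.\tag{6}$$
*Moreover, $\operatorname{sp}(q^{\pi,p})\le3t_{\rm mix}\operatorname{sp}(c)$, and for every $s$,*
$$|\langle z_s-\pi_s,q^{\pi,p}_s\rangle|\le\tfrac12G\|z-\pi\|\operatorname{sp}(c).\tag{7}$$

*Proof.* Write $v=v^{\pi,p}$ and $q=q^{\pi,p}$. Average the definition of $q_{sa}$ with weights $d^{z,p}_sz_{sa}$. By stationarity,
$$\sum_sd^{z,p}_s\langle z_s,q_s\rangle=J(z,p)-J(\pi,p)+\sum_sd^{z,p}_sv_s.$$
Substituting $v_s=\langle\pi_s,q_s\rangle$ gives (6).

If the entries of $x$ sum to zero, then $|\langle x,y\rangle|\le\frac12\|x\|_1\operatorname{sp}(y)$. Any two rows of $P^{t_{\rm mix}}$ are within $\ell_1$-distance $1/2$, so this matrix multiplies spans by at most $1/4$. The matrix $P$ never increases spans. Summing the series in (1) gives $\operatorname{sp}(v)\le\frac43t_{\rm mix}\operatorname{sp}(c)$, and so
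$$\operatorname{sp}(q)\le\operatorname{sp}(c)+\operatorname{sp}(v)\le3t_{\rm mix}\operatorname{sp}(c).$$
For (7), take $x=z_s-\pi_s$ and $y=q_s$, and use $\|x\|_1\le\sqrt A\,\|z-\pi\|$. ∎

## C. Omitted Proofs in Section 3

*Proof of Lemma 3.1.* The array $q^{\pi,p}$ has mean zero under the weights $d^{\pi,p}_s\pi_{sa}$, and its span is at most $3t_{\rm mix}$. Hence $|q^{\pi,p}_{sa}|\le3t_{\rm mix}$ and $\|g^{\pi,p}\|\le G$.

Put $f_s=\langle z_s-\pi_s,q^{\pi,p}_s\rangle$, so that $\operatorname{sp}(f)\le G\|z-\pi\|$ by (7). By (6),
$$J(z,p)-J(\pi,p)-\langle g^{\pi,p},z-\pi\rangle=\langle d^{z,p},f\rangle-\langle d^{\pi,p},f\rangle.$$
The right side is the difference between the average costs of $z$ and $\pi$ for the cost function $(s,a,s')\mapsto f_s$. Applying (6) and (7) to this cost function bounds its absolute value by $\frac12G\|z-\pi\|\operatorname{sp}(f)\le\frac12G^2\|z-\pi\|^2$. ∎

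*Proof of Lemma 3.3.* Let $b_s=\max_{p\in\mathcal W(\pi)}\langle\pi^\star_s-\pi_s,q^{\pi,p}_s\rangle$. Set $\pi^+_s=\pi^\star_s$ if $b_s<0$, and $\pi^+_s=\pi_s$ otherwise. Definition 3.2 provides $\bar p\in\mathcal W(\pi)$ with $b_s\le\langle\pi^\star_s-\pi_s,q^{\pi,\bar p}_s\rangle+\omega$ for all $s$. For every $p\in\mathcal W(\pi)$,
$$M\langle g^{\pi,p},\pi^+-\pi\rangle\le\sum_sMd^{\pi,p}_s\min\{b_s,0\}\le\sum_sd^{\pi^\star,\bar p}_sb_s\le J(\pi^\star,\bar p)-J(\pi,\bar p)+\omega.$$
The second inequality uses $Md^{\pi,p}_s\ge d^{\pi^\star,\bar p}_s$, and the third uses (6). Finally, $J(\pi^\star,\bar p)\le\Psi^\star$ and $J(\pi,\bar p)=\Psi(\pi)$. ∎

*Proof of Theorem 3.4.* Projection onto $\Pi$ does not increase the distance to any $z\in\Pi$. Expand $\|\pi_t-\alpha g^{\pi_t,p_t}-z\|^2$, and use Lemma 3.1 and $J(z,p_t)\le\Psi(z)$. This gives
$$\|\pi_{t+1}-z\|^2\le\|\pi_t-z\|^2+\alpha\big(2\Psi(z)-2J_t+G^2\|\pi_t-z\|^2+\alpha G^2\big).\tag{8}$$

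On $\{0,\dots,T\}\times\Pi$, define
$$F(t,z)=\Psi(z)+G^2\|z-\pi_t\|^2+\alpha G^2\sum_{k<t}\big(E-\alpha G^2-2\delta_k\big).$$
By the definition of $E$, the last term equals $1$ at $t=T$. Thus $F(T,\cdot)\ge1\ge F(0,\pi_0)$, and $F$ has a minimizer $(t,z)$ with $t<T$. Put $r=\|z-\pi_t\|$.

*Comparison with $(t+1,z)$.* By (8) and $U_t=J_t+\delta_t$,
$$0\le F(t+1,z)-F(t,z)\le\alpha G^2\big(G^2r^2+E-2(U_t-\Psi(z))\big).$$

*Comparison with $(t,\pi_t)$.* This gives $\Psi(z)+G^2r^2\le\Psi(\pi_t)\le U_t$. Together, the two comparisons yield
$$G^2r^2\le U_t-\Psi(z)\le E.\tag{9}$$

*Comparison with $(t,z+u/n)$.* Let $u=z^+-z$, with $z^+$ from Lemma 3.3. Put $z_n=z+u/n\in\Pi$ and choose $p^n\in\mathcal W(z_n)$. Since $\Psi(z_n)-\Psi(z)\le J(z_n,p^n)-J(z,p^n)$, Lemma 3.1 gives
$$0\le n\big(F(t,z_n)-F(t,z)\big)\le\langle g^{z,p^n},u\rangle+2G^2r\|u\|+\frac{3G^2\|u\|^2}{2n}.$$
Let $p$ be a limit point of $(p^n)$. By continuity, $p\in\mathcal W(z)$ and $\langle g^{z,p},z-z^+\rangle\le2G^2r\sqrt{2S}$. Lemma 3.3 and (9) now give
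$$U_t\le\Psi(z)+E\le\Psi^\star+\omega+2MG\sqrt{2SE}+E.$$

We may assume $E\le1$, since otherwise the claimed bounds exceed $1$. Then $E\le MG\sqrt{SE}$, so $U_t\le\Psi^\star+\omega+4MG\sqrt{SE}$. The two outputs satisfy
$$\Psi(\pi_{\hat t})\le U_{\hat t}\le U_t,\qquad\Psi(\pi_{t^\star})\le J_{t^\star}+\delta_{t^\star}\le U_t+\delta_{t^\star}.$$
This proves (4) and its version for $t^\star$.

Under (2), we have $\sum_k\delta_k\le\sqrt T/(1-\tau)$, and hence $E\le2\big(G^2+\frac1{1-\tau}\big)/\sqrt T$. Condition (5) then gives $4MG\sqrt{SE}\le\epsilon$. ∎

## D. Omitted Proofs in Section 4

*Proof of Proposition 4.1.* Case 1 follows from the identity
$$\langle\pi'_s-\pi_s,q^{\pi,p}_s\rangle=\sum_a\pi'_{sa}\big(q^{\pi,p}_{sa}-v^{\pi,p}_s\big).\tag{10}$$

For the other cases, fix $\pi,\pi'\in\Pi$ and $p^0\in\mathcal W(\pi)$. Put $v=v^{\pi,p^0}$ and
$$h_{sa}(p)=\sum_{s'}p_{sas'}(c_{sas'}+v_{s'})-v_s-\Psi(\pi).$$
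Then $\langle\pi_s,h_s(p^0)\rangle=0$ for all $s$. By stationarity, every $p\in\mathcal P$ satisfies
$$\sum_sd^{\pi,p}_s\langle\pi_s,h_s(p)\rangle=J(\pi,p)-\Psi(\pi)\le0.\tag{11}$$

There is one $\bar p\in\mathcal P$ that, for every $s$, lexicographically maximizes the pair
$$\big(\langle\pi_s,h_s(p)\rangle,\ \langle\pi'_s,h_s(p)\rangle\big)$$
over $p\in\mathcal P$. In case 2, choose each block $\bar p_s$ separately. In case 3, choose each $w_i$ to maximize $\langle w_i,v\rangle$, which maximizes every entry $h_{sa}$.

Comparison with $p^0$ gives $\langle\pi_s,h_s(\bar p)\rangle\ge0$ for all $s$. Since $d^{\pi,\bar p}>0$, (11) forces these numbers to vanish and shows that $\bar p\in\mathcal W(\pi)$. Consequently, $\langle\pi_s,h_s(p)\rangle\le0$ for all $s$ and all $p\in\mathcal P$.

If $p\in\mathcal W(\pi)$, then (11) forces $\langle\pi_s,h_s(p)\rangle=0$ for all $s$. Thus $v$ solves the Poisson equation of $(\pi,p)$, so $v^{\pi,p}-v$ is constant and $h_{sa}(p)=q^{\pi,p}_{sa}-v^{\pi,p}_s$. All kernels in $\mathcal W(\pi)$ therefore tie in the first coordinate of the pair, and the second coordinate equals (10). So $\bar p$ maximizes (10) over $\mathcal W(\pi)$ in every state, and $\omega=0$. ∎

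*Proof of Proposition 4.3.* Take states $s\in\{+1,-1\}$, actions $a\in\{1,3\}$, and
$$p^\theta_{sas'}=\frac{1+a\theta s'}2\quad\Big(|\theta|\le\frac14\Big),\qquad c_{s1s'}=\mathbf 1\{s'=s\},\qquad c_{s3s'}=\frac12.$$
These kernels form a segment, and all their entries are at least $1/8$.

Let $x$ and $y$ be the probabilities of action $3$ in states $+1$ and $-1$. The two state costs are $\frac12+\frac\theta2(1-x)$ and $\frac12-\frac\theta2(1-y)$. The stationary probabilities are
$$d_{+1}=\frac{1+\theta(1+2y)}{2(1+\theta(y-x))},\qquad d_{-1}=\frac{1-\theta(1+2x)}{2(1+\theta(y-x))}.$$
Therefore
$$J(\pi,p^\theta)=\frac{1+\theta^2}2+\frac{(1-2\theta^2)\,\theta(y-x)+\theta^2(x+y-4xy)}{4(1+\theta(y-x))}.\tag{12}$$
Always playing $3$ costs $1/2$, so $\Psi^\star\le1/2$. Let $\pi^\circ$ be the policy with $x=y=0$. Then $\Psi(\pi^\circ)=17/32$.

The distance $r=\|\pi-\pi^\circ\|=\sqrt{2(x^2+y^2)}$ satisfies $x+y\le r\le\sqrt2(x+y)$. If $r\le1/2$, then $4xy\le(x+y)^2\le(x+y)/2$. Choose $\theta=\pm1/4$ with $\theta(y-x)\ge0$. The last fraction in (12) then has numerator at least $(x+y)/32$ and denominator at most $5$. Hence
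$$\Psi(\pi)\ge\Psi(\pi^\circ)+\frac r{240}\qquad\text{whenever }r\le\frac12.\tag{13}$$

Set $R=1/(240G^2)$ and $r_t=\|\pi_t-\pi^\circ\|$, and suppose that $r_t\le R$. Apply (8) with $z=\pi^\circ$ and $J_t=\Psi(\pi_t)$. By (13),
$$r_{t+1}^2\le r_t^2+\alpha G^2(-2Rr_t+r_t^2+\alpha)\le r_t^2+\alpha G^2(\alpha-Rr_t).$$
The last expression is convex in $r_t$. Since $\alpha\le R^2$ and $RG\le1$, it is at most $R^2$ both at $r_t=0$ and at $r_t=R$. Thus $r_{t+1}\le R$. By induction and (13), every iterate has $\Psi(\pi_t)\ge17/32\ge\Psi^\star+1/32$. ∎

*Remark* D.1. By (13) and $\ell_\pi>4$, the policy $\pi^\circ$ uniquely minimizes $\Psi+\ell_\pi\|\cdot-\pi^\circ\|^2$ over $\Pi$. The Moreau envelope therefore has zero gradient at this suboptimal policy, so the gradient dominance theorem of Wang et al. (2025, Theorem 3.4) also fails. The example is $r$-rectangular, since $p^\theta_{s3}$ does not depend on $s$ and $p^\theta_{s1}=\frac13p^\theta_{s3}+\frac23(\frac12,\frac12)$. The restriction on costs in case 3 of Proposition 4.1 thus cannot be removed.

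*Proof of Proposition 4.4.* Take states and actions in $\{1,2\}$. Let the probabilities $p_{sa1}$ range independently over $[1/8,7/8]$, and set
$$c_{sas'}=\tfrac23\mathbf 1\{s'=1\}+\tfrac13\mathbf 1\{a=2\}.$$
Every policy has robust cost at least $7/12$, with equality for the policy that always plays $1$. Let $\pi_0$ always play $2$, so that $\Psi(\pi_0)=11/12$.

Take $\delta_t=\tau^t$. Since $\delta_0=1$, the kernel with all $p_{sa1}=1/8$ is an admissible $p_0$, and it gives $J_0=5/12$. Choose all later kernels to be exact worst cases, so that $J_t\ge7/12$ for $t\ge1$. Then $t^\star=0$ and $\Psi(\pi_{t^\star})-\Psi^\star=1/3$. ∎
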